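# The size of a two-layered perceptron that sorts with arbitrary precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

A three-layered perceptron with \(O(n^2)\) hard-limiting units can compute the permutation matrix that sorts \(n\) real numbers. Zwietering, Aarts and Wessels showed that two hard-limiting layers cannot. We study two-layered perceptrons with thresholded outputs, arbitrary real weights and arbitrary locally integrable response functions in the hidden layer. For \(n\ge 11\) we show that no such perceptron sorts all arrays of distinct numbers in \([-1,1]\). We then consider the least number of hidden units that suffices, for every \(\delta>0\), to sort the arrays in \([-1,1]^n\) whose entries are at least \(\delta\) apart. We prove that this number is \(\Omega(2^n/n^{5/2})\), and that \(n2^{n-1}\) logistic units suffice. With arctangent or ReLU units and \(n\geq 11\), no number independent of \(\delta\) suffices.

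Keywords: multi-layered perceptrons, depth separation, ridge functions, sorting

## 1 Introduction

A central question about feedforward networks is what an additional layer can save. Two layers approximate every continuous function on a cube if the number of hidden units may grow with the precision; see Cybenko [2]. If that number is fixed, much less is known. Zwietering, Aarts & Wessels [17] proposed sorting as a test case. They solved the problem ABSSORT, which asks for the sorting permutation, with three hard-limiting layers and \(O(n^2)\) units, and proved that two such layers are insufficient. Their motivation was a transfer principle: sigmoid perceptrons of a fixed size should approximate a problem with arbitrary precision only if a hard-limiting perceptron of that size solves it.

Their proof depends on the response function. So do the related obstructions of Gibson & Cowan [8] for hard-limiting units, and those of Schicho, Tewari & Warren [14] and Liu & Yang [10] for ReLU units. Exponential separations between two and three layers were later found by Eldan & Shamir [6] and Daniely [3], and a recent separation of Zhu & Ren [16] allows arbitrary square-integrable hidden units. These results concern the mean squared error of a linear output, and do not prevent that output from having the correct sign. For thresholded outputs, the exponential bounds of Forster et al. [7] require hard-limiting units with small integer weights in the first layer. The depth bound of Siu, Bruck, Kailath & Hofmeister [15] for sorting binary numbers also restricts the weights. On the positive side, Dutta, Safran & Valiant [5] sort with arbitrary precision using three layers and \(O(n^2)\) ReLU units.

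In this paper we let every hidden unit have its own locally integrable response function, and we put no restriction on the weights. Sorting *with arbitrary precision* means that for each \(\delta>0\) some perceptron of the given size is correct on all arrays in \([-1,1]^n\) with entries at least \(\delta\) apart. For two-layered perceptrons and \(n\ge11\) we prove the following.

- No choice of response functions solves ABSSORT exactly.
- Solving ABSSORT with arbitrary precision requires \(\Omega(2^n/n^{5/2})\) hidden units, even if the response functions depend on \(\delta\). This is the main result.
- With the logistic response function \(n2^{n-1}\) hidden units suffice. With the arctangent or the ReLU, no fixed number does.

The transfer principle therefore fails for the logistic sigmoid. The advantage of the third layer nevertheless persists for all these response functions, and its size is determined up to a polynomial factor.

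The difficulty in the lower bound is that the networks need not converge as \(\delta\to0\). Weight vectors may become parallel, huge terms may cancel, and the response functions may grow at any rate. We show that after normalization one of two things happens. Either a nonzero limit exists near the origin, which a local argument excludes, or the networks blow up along the faces of a polyhedron around the origin. An induction on groups of nearly parallel units then covers these faces by few convex pieces, each of which meets only \(O(n^2)\) of the exponentially many regions that must be recognized.

Section 2 defines the problems and collects the tools. Section 3.1 gives the upper bound and Section 3.2 treats exact sorting. Sections 3.3 and 3.4 prove the exponential lower bound, and Section 3.5 treats the arctangent and the ReLU. We close with some consequences and open questions.

## 2 Preliminaries

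A two-layered perceptron (2-LP) with \(N\) hidden units has outputs \(\theta(F_{ij}(x))\), where

\[
F_{ij}(x)=c_{ij}+\sum_{h=1}^{N}c_{ijh}\,\sigma_h(a_h\cdot x+b_h).
\]

Here \(\theta(\lambda)=1\) for \(\lambda\ge0\) and \(\theta(\lambda)=0\) otherwise. The response functions \(\sigma_h:\mathbb R\to\mathbb R\) are locally integrable, and the weights are arbitrary reals. Using a strictly increasing sigmoid at the outputs and rounding gives the same model. As in [17], output \((i,j)\) should be 1 if and only if \(x_j\) is the \(i\)-th smallest entry of \(x\).

**Formulation 1 (exact ABSSORT)** Find a 2-LP whose outputs are correct for all \(x\in[-1,1]^n\) with distinct entries.

**Formulation 2 (ABSSORT with arbitrary precision, using \(N\) units)** For each \(\delta>0\), find a 2-LP with at most \(N\) hidden units whose outputs are correct for all \(x\in[-1,1]^n\) with \(|x_j-x_l|\ge\delta\) for \(j\ne l\).

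The lower bounds use a single output. The *level* of an open orthant is its number of positive coordinates. Let \(E_j\) equal \(+1\) on the orthants of level \(j\) and \(-1\) on the others. Put

\[
m=n-1,\qquad \mu=\lfloor n/2\rfloor .
\]

For \(n\ge11\) we have \(5\le\mu\le m-5\). Wherever the network is correct, the function \(F(z)=F_{n-\mu,n}(z,0)\) on \(\mathbb R^m\) satisfies

\[
E_\mu F\ge0,\qquad F<0\ \text{ where } E_\mu=-1. \tag{1}
\]

### Flat sets

A *pattern* is a function \(f\) with values \(\pm1\) that is constant on each cell of a finite hyperplane arrangement. We write \(X^\times\) for a set \(X\) with these hyperplanes removed. A *facet* is a connected component of the part of one hyperplane that lies on no other.

An open convex set \(C\) is *flat* if, for each hyperplane \(H\) of the arrangement, \(f\) changes sign across all the facets in \(H\) that meet \(C\), or across none of them. Adding hyperplanes to the arrangement does not affect flatness. For open convex \(\Omega\), let \(\nu(f,\Omega)\) be the least number of flat subsets whose union is dense in \(\Omega\).

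**Lemma 1** *If a nonzero polynomial \(p\) satisfies \(fp\ge0\) on \(C^\times\), where \(C\) is open and convex, then \(C\) is flat.*

**Proof** Let \(H=\{r=0\}\), and write \(p=r^q\tilde p\) with \(\tilde p\) not identically zero on \(H\). Within \(C\), the pattern changes sign across a facet in \(H\) if and only if \(q\) is odd. ∎

**Lemma 2** *Consider \(E_j\) on \(\mathbb R^d\), with \(d\ge3\) and \(0\le j\le d\). No ball about the origin is flat, and a flat set meets at most \(\kappa(d)=1+d+\binom d2\) orthants of level \(j\).*

**Proof** The facets in \(z_1=0\) have levels \(0,\dots,d-1\), and the sign changes exactly at levels \(j-1\) and \(j\). This gives the first assertion.

Let \(C\) be flat, and let \(A\) be the set of coordinates across whose hyperplanes \(E_j\) changes sign in \(C\). The sign changes across every facet of an orthant of level \(j\). Inside \(C\), such an orthant is therefore bounded only by hyperplanes from \(A\). Hence distinct orthants of level \(j\) that meet \(C\) have distinct sign vectors on \(A\).

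If there are more than \(\kappa(d)\) of them, then by the Sauer–Shelah lemma [13] all eight sign vectors occur on some three coordinates of \(A\). The projection of \(C\) on these coordinates is convex and meets all octants, so it contains the origin. Thus \(C\) contains a point at which exactly these three coordinates vanish. Near that point, change them from negative to positive one at a time. Each step changes the sign of \(E_j\), so \(E_j=+1\) at two different levels, a contradiction. ∎

Let \(W\) be a linear subspace, and let \(\zeta\) lie in no coordinate hyperplane that contains \(W\). The pattern \(w\mapsto\lim_{\tau\downarrow0}E_j(w+\tau\zeta)\) on \(W\) is called a *trace* of \(E_j\).

**Lemma 3** *Let \(W\subset\mathbb R^d\) have codimension \(e\), with \(d-2e\ge3\) and \(2e\le j\le d-2e\). Let \(f\) be a trace of \(E_j\) on \(W\), and let \(\Omega\) be a ball about the origin in \(W\). Then \(\Omega\) is not flat, and*

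\[
\nu(f,\Omega)\ge\frac1{\kappa(d)}\min_{j-2e\le j'\le j}\binom{d-2e}{j'} .
\]

**Proof** Parametrize \(W\) by \(d-e\) free coordinates. Choose \(e\) of these such that each dependent coordinate is identically zero or depends on a chosen one. Give the chosen coordinates small generic values and the other \(d-2e\) free coordinates the value zero. On a ball about this point, \(f\) is the function \(E_{j'}\) of these \(d-2e\) coordinates, for some \(j-2e\le j'\le j\). Flat subsets of this ball project to flat sets for \(E_{j'}\), and Lemma 2 applies. ∎

### Ridges

A *ridge of order \(D\)* in the direction of a unit vector \(a\) is a distribution

\[
\sum_{|\alpha|<D}w^\alpha g_\alpha(a\cdot x),
\]

where \(w\) denotes linear coordinates on \(a^\perp\) and the \(g_\alpha\) are distributions on an open subset of \(\mathbb R\). Equivalently, it is annihilated by every product of \(D\) derivatives along \(a^\perp\). A hidden unit is a ridge of order 1. A polynomial of degree less than \(D\) is a ridge of order \(D\) in every direction.

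We call \(a\cdot x\) the *height* of \(x\). The *slab over* a ball \(B\) is \(\{x\mid a\cdot x\in a\cdot B\}\). A ridge that vanishes on \(B\) vanishes on this slab. If \(x=(r,x')\) and \(a\) is not parallel to the \(r\)-axis, then the ridge is locally a smooth function of \(r\) with values in the distributions in \(x'\), and its Taylor coefficients are ridges in \(x'\).

A sequence of distributions is *bounded* on an open set if its values on each test function supported there are bounded. We use the following standard facts; for background see Hörmander [9].

- A bounded sequence is uniformly bounded on bounded sets of test functions and has a convergent subsequence.
- If all derivatives of order \(k\) are bounded on an open convex set, then the sequence is bounded there after subtracting polynomials of degree less than \(k\).
- Polynomials of bounded degree are bounded on a ball if and only if their coefficients are bounded.

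An *admissible sequence* is a sequence \(F_t\), \(t=1,2,\dots\), of sums of \(N\) locally integrable ridges of order \(D\) on \(\mathbb R^d\) whose directions \(a_{ht}\) converge. We choose signs so that parallel limits are equal. The indices \(h\) with a common limit form a *cluster* \(c\). We write \(a_c\) for this limit, \(N_c\) for the size of the cluster and \(G_{ct}\) for the sum of its ridges.

Removing ridges by directional derivatives is a classical device; see Diaconis & Shahshahani [4]. We need a version that stays uniform when directions coalesce.

**Lemma 4** *For an admissible sequence there is an integer \(k\ge D\), depending only on \(D\) and the limit directions, such that the following holds for every cluster \(c\) and every \(|\beta|=k\).*

*(i) For large \(t\) we have \(\partial^\beta G_{ct}=\Lambda_tF_t\), where the \(\Lambda_t\) are differential operators of order \(k\) with bounded constant coefficients.*

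*(ii) If \(F_t\) is bounded on a ball \(B\), then \(\partial^\beta G_{ct}\) is bounded on the slab over \(B\) in direction \(a_c\).*

**Proof** (i) For each \(h\in c\), choose \(D\) vectors, with repetition allowed, among the projections of the standard basis on \(a_{ht}^\perp\). Multiply the corresponding derivatives over all \(h\in c\). Every operator \(P_t\) obtained in this way annihilates \(G_{ct}\). The other clusters are annihilated by \(Q_t=\prod_{h\notin c}\partial_{v_{ht}}^{D}\), where \(v_{ht}\) is the projection of \(a_c\) on \(a_{ht}^\perp\).

In the limit, the common complex zeros of the symbols of the \(P_t\) are the multiples of \(a_c\), and the symbol of \(Q_t\) does not vanish at \(a_c\). By the Nullstellensatz, the limit symbols generate all forms of degree \(k\) once \(k\) is large. This says that a linear map between finite-dimensional spaces is surjective. The nearby maps are then surjective too, with bounded right inverses. Hence

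\[
\partial^\beta=A_tQ_t+\sum_P A_{Pt}P_t
\]

with bounded coefficients, and we take \(\Lambda_t=A_tQ_t\).

(ii) Let \(v\perp a_c\). The distribution \(\partial^\beta G_{ct}\) and its derivatives are bounded on \(B\) by (i). It is annihilated by a product of derivatives \(\partial_{v_t}\), each with \(v_t\to v\). By induction on the number of factors, it suffices to prove the following: if \(u_t\) is bounded on \(B\) and \(\partial_{v_t}u_t\) is bounded on \(B+\mathbb Rv\), then \(u_t\) is bounded on \(B+\mathbb Rv\). For a test function \(\varphi\) supported in \(B+\tau v\), this follows from

\[
\langle u_t,\varphi\rangle=\langle u_t,\varphi(\cdot+\tau v_t)\rangle+\int_0^\tau\langle\partial_{v_t}u_t,\varphi(\cdot+\lambda v_t)\rangle\,d\lambda .
\]

The cylinders \(B+\mathbb Rv\) cover the slab. ∎

The identity in (i) is local and holds for distributions. Applied to a constant sequence, it gives the next statement.

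**Corollary 1** *If a finite sum of ridges in pairwise non-parallel directions vanishes on a ball, then each of them is a polynomial on its slab over that ball.*

A height \(s\) is *regular* for a cluster \(c\) if all derivatives of order \(k\) of \(G_{ct}\) are bounded on \(\{|a_c\cdot x-s|<\eta\}\) for some \(\eta>0\). Otherwise it is *singular*. If \(F_t\) is bounded near a point, then by Lemma 4 the height of that point is regular for every cluster. If \(I\) is an open interval of regular heights, there are polynomials \(p_{ct}\) of degree less than \(k\) such that

\[
G_{ct}-p_{ct}\ \text{ is bounded on }\{x\mid a_c\cdot x\in I\}. \tag{2}
\]

Every subsequential limit of (2) is a ridge in direction \(a_c\). Indeed, any product of \(k+N_cD\) derivatives along \(a_c^\perp\) is a limit of operators that annihilate \(G_{ct}-p_{ct}\).

## 3 Main Results

We first give the construction and then turn to the lower bounds. From Section 3.2 on we assume \(n\ge11\).

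### 3.1 A logistic 2-LP for arbitrary precision

The construction uses the familiar fact that a sum of steep exponentials is governed by its largest term; see Calafiore, Gaubert & Possieri [1] for its use in neural networks. That sigmoid units can be more economical than hard-limiting ones was shown by Maass, Schnitger & Sontag [11].

Let \(\lambda=\delta^{-1}\ln(4n)\). For each \(j\) and each \(S\subseteq\{1,\dots,n\}\setminus\{j\}\), put

\[
\ell_{jS}(x)=\lambda\sum_{l\in S}(x_j-x_l)-2\lambda n .
\]

Suppose the entries of \(x\in[-1,1]^n\) are at least \(\delta\) apart. The set \(S_0=\{l\mid x_l<x_j\}\) contributes to \(\sum_S e^{\ell_{jS}(x)}\) the fraction

\[
\prod_{l\ne j}\bigl(1+e^{-\lambda|x_j-x_l|}\bigr)^{-1}\ge1-ne^{-\lambda\delta}=\tfrac34 .
\]

We have \(\ell_{jS}(x)\le0\), and the logistic function \(\sigma(y)=1/(1+e^{-y})\) satisfies \(e^y/2\le\sigma(y)\le e^y\) for \(y\le0\). Hence \(\sigma(\ell_{jS_0}(x))\) exceeds the sum of all the other \(\sigma(\ell_{jS}(x))\). In output \((i,j)\), give the unit \(\sigma(\ell_{jS})\) weight \(+1\) if \(|S|=i-1\) and weight \(-1\) otherwise. We obtain the following theorem.

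**Theorem 1** *ABSSORT can be solved with arbitrary precision by 2-LPs with \(n2^{n-1}\) logistic hidden units.*

### 3.2 No 2-LP for exact ABSSORT

We prove a statement that also covers limits of networks. Let \(\mathcal T_d\) consist of the finite sums \(u=\sum_c u_c\) of ridges in \(\mathbb R^d\), in pairwise non-parallel directions \(a_c\), where \(u_c\) is defined on \(\{0<|a_c\cdot z|<\rho\}\) for some \(\rho>0\). Nothing is assumed about \(u_c\) as the height tends to zero. A statement holds *near 0* if it holds on a ball about the origin outside finitely many hyperplanes through the origin.

**Lemma 5** *Let \(d\ge2\). If \(u\in\mathcal T_d\) vanishes near 0 on all orthants of two consecutive levels in \(\{0,\dots,d\}\), then \(u=0\) near 0.*

**Proof** For each coordinate, two of the given orthants differ in that coordinate only. It follows that each half-space \(\pm a_c\cdot z>0\) meets a given orthant. By Corollary 1, applied along a generic ray, \(u_c\) is a polynomial on each side of \(a_c^\perp\) for small heights.

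If \(a_c\) has two nonzero entries, then \(a_c^\perp\) itself passes through a given orthant. Comparing the two sides at a generic point there shows that the two polynomials agree. So near 0, on the orthant with sign vector \(\varepsilon\), we have \(u=P_0+\sum_l\varepsilon_lP_l\) with fixed polynomials \(P_l\). The pairs of orthants just mentioned give \(P_l=0\) for \(l\ge1\), and then \(P_0=0\). ∎

Write \(z=(r,w)\) and \(u=u_0+v\), where \(u_0\) is the ridge in the direction of the \(r\)-axis, possibly zero. The Taylor coefficients \(J_0,J_1,\dots\) of \(v\) at \(r=0\) belong to \(\mathcal T_{d-1}\). We call them the *coefficients* of \(u\).

**Lemma 6** *Let \(4\le j\le d-4\), and let \(u\in\mathcal T_d\) satisfy \(E_ju\ge0\) near 0. If every coefficient of \(u\) is a polynomial near 0, then \(u=0\) near 0.*

**Proof** The sum \(v\) is annihilated by a product \(\Delta\) of, say, \(b\) operators of the form \(\partial_r-\gamma\cdot\partial_w\). There is a polynomial \(P\) with \(\Delta P=0\) whose first \(b\) Taylor coefficients in \(r\) agree near 0 with \(J_0,\dots,J_{b-1}\). Indeed, \(\Delta\) is homogeneous and monic in \(\partial_r\), so the recursion for the remaining coefficients terminates. Solving the transport equations one factor at a time shows that \(v=P\) in a neighbourhood of every small generic point \((0,w)\). There \(u=u_0+P\), which is polynomial in \(w\) of bounded degree.

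By Lemmas 1 and 2 and compactness, there is a compact set \(K\) of such points \(w\) on which no nonzero polynomial \(p\) of this bounded degree satisfies \(E_{j-1}p\ge0\), and none satisfies \(E_jp\ge0\). Integrate \(u_0+P\) against a nonnegative test function of \(r\), supported close to zero and on one side of it. The result is a polynomial satisfying one of these inequalities on \(K\), so it is zero. Hence \(u_0=-P\) for small \(r\ne0\).

Corollary 1, applied to \(v-P\), shows that every other \(u_c\) is a polynomial on each side of \(a_c^\perp\) for small heights. Thus near 0 the function \(u\) is piecewise polynomial, jumps by a fixed polynomial across each \(a_c^\perp\), and vanishes on the cells that have a facet in \(r=0\).

Suppose the jump across some \(a_c^\perp\) is nonzero. Then \(W=a_c^\perp\cap\{r=0\}\) has codimension 2. Turn around \(W\), starting from \(r=0\), until a nonzero jump \(Q\) is first met. Choose a generic \(\zeta\) in the wedge just beyond it, with \(Q(\zeta)\ne0\). Near a generic point of \(W\) only the hyperplanes containing \(W\) occur. Therefore

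\[
u(w+\tau\zeta)=Q(w+\tau\zeta)
\]

for every small generic \(w\in W\) and all sufficiently small \(\tau>0\). The lowest nonzero coefficient of the right side, expanded in \(\tau\), is a polynomial on \(W\) whose product with a trace of \(E_j\) is nonnegative near 0. This contradicts Lemmas 1 and 3. So there are no jumps, and \(u=0\) near 0. ∎

**Lemma 7** *If \(u\in\mathcal T_m\) and \(E_\mu u\ge0\) near 0, then \(u=0\) near 0.*

**Proof** Suppose not. For \(l=0,1,2,3\) we construct \(U_l\in\mathcal T_{m-l}\) that is not a polynomial near 0, together with polynomials \(Q_1,\dots,Q_l\) and integers \(q_1,\dots,q_l\), such that

\[
\varepsilon_1^{q_1}\cdots\varepsilon_l^{q_l}\,E_{\mu-|\varepsilon|}\Bigl(U_l+\sum_{j=1}^l\varepsilon_jQ_j\Bigr)\ge0\quad\text{near }0 \tag{3}
\]

for all \(\varepsilon\in\{\pm1\}^l\). Here \(|\varepsilon|\) counts the entries \(+1\). By Lemmas 1 and 2 we may take \(U_0=u\).

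Let \(l\le2\). Apply Lemma 6 to (3), with \(|\varepsilon|=0\) if \(l\le1\) and \(|\varepsilon|=1\) if \(l=2\). Its hypothesis holds because \(5\le\mu\le m-5\). It shows that \(U_l\) has a first coefficient \(J_q\) that is not a polynomial near 0.

Take a test function \(\chi\ge0\) on \((1,2)\) with \(\int r^q\chi(r)\,dr=1\). For \(\tau\ne0\), put

\[
A_\tau g(w)=\tau^{-q}\int g(\tau r,w)\chi(r)\,dr .
\]

As \(\tau\to0\) we have, in the sense of distributions near 0,

\[
A_\tau\Bigl(U_l+\sum_j\varepsilon_jQ_j\Bigr)=J_q+\Bigl(P_\tau+\sum_j\varepsilon_jA_\tau Q_j\Bigr)+o(1). \tag{4}
\]

Here \(P_\tau\) is a polynomial of bounded degree. It collects the ridge in the direction of the \(r\)-axis and the coefficients before \(J_q\).

The polynomial in brackets on the right stays bounded. Otherwise we could divide (4) by its norm and let \(\tau\to0\) along a sequence of constant sign. By (3), this would give a nonzero polynomial \(p\) with \(E_{j'}p\ge0\) near 0 for some \(\mu-3\le j'\le\mu\), contrary to Lemmas 1 and 2.

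Varying \(\varepsilon\) shows that \(P_\tau\) and each \(A_\tau Q_j\) are bounded. Since \(A_\tau Q_j\) is a Laurent polynomial in \(\tau\), it has the same limit from both sides, and this limit is the new \(Q_j\). Let \(P^+\) and \(P^-\) be limit points of \(P_\tau\) from the right and from the left. Then (3) holds for \(l+1\) with

\[
U_{l+1}=J_q+\tfrac12(P^++P^-),\qquad Q_{l+1}=\tfrac12(P^+-P^-),\qquad q_{l+1}=q .
\]

Now take \(l=3\). After renumbering, \(q_1\) and \(q_2\) have the same parity. Fix \(\varepsilon_3=-1\) and put \(U=U_3-Q_3\). Changing the signs of \(U,Q_1,Q_2\) if necessary, we get

\[
(\varepsilon_1\varepsilon_2)^{q_1}E_{\mu-|\varepsilon|}\,U^\varepsilon\ge0,\qquad U^\varepsilon=U+\varepsilon_1Q_1+\varepsilon_2Q_2,\quad\varepsilon\in\{\pm1\}^2 .
\]

The four distributions \(\varepsilon_1\varepsilon_2U^\varepsilon\) sum to zero. If \(q_1\) is even, all four are nonpositive on the orthants of level \(\mu-1\). If \(q_1\) is odd, all four are nonpositive on the orthants of levels 0 and 1. In both cases they vanish there, and so \(Q_1=Q_2=0\).

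If \(q_1\) is odd, \(U\) thus vanishes on levels 0 and 1. If \(q_1\) is even, both \(E_\mu U\ge0\) and \(E_{\mu-1}U\ge0\), so \(U\) vanishes on levels \(\mu-1\) and \(\mu\). By Lemma 5, \(U=0\) near 0. Then \(U_3\) is a polynomial near 0, a contradiction. ∎

An exact solution of ABSSORT would give a function \(F\in\mathcal T_m\) satisfying (1) near 0. Lemma 7 rules this out, and we have the following theorem.

**Theorem 2** *For \(n\ge11\), no 2-LP with locally integrable response functions solves exact ABSSORT.*

### 3.3 Units with nearly parallel weights

We now examine what one cluster can do at a singular height. Let \(f\) be a pattern on \(\mathbb R^d\), and let \(K\) be a compact set that misses its hyperplanes. We call \(f\) *\((N,D,L)\)-representable on \(K\)* if there is a sum \(G\) of at most \(N\) smooth ridges of order \(D\) on \(\mathbb R^d\times\mathbb R\) such that

- the directions are parallel to vectors \((b_h,1)\) whose *slopes* \(b_h\) satisfy \(\|b_h\|\le1\), and
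- \(f(w)G(w,y)>0\) for all \(w\in K\) and \(|y|\le L\).

**Lemma 8** *Let \(F_t\) be admissible, let \(s\) be singular for the cluster \(c\), and let \(K\) be a compact subset of \(\Pi=\{a_c\cdot x=s\}\) that misses the hyperplanes of a pattern \(f\). Suppose that on a fixed neighbourhood of \(K\)*

*(i) \(fF_t\ge0\) for large \(t\), and*

*(ii) \(F_t-G_{ct}-p_t\) is bounded, for some polynomials \(p_t\) of degree less than \(k\).*

*Then, in any affine coordinates on \(\Pi\), the pattern \(f\) is \((N_c,k,L)\)-representable on \(K\) for every \(L\).*

**Proof** Choose \(\eta>0\) such that the closed \(4\eta\)-neighbourhood of \(K\) misses the hyperplanes and lies in the interior of the given neighbourhood. Cover \(K\) by finitely many open balls \(B_l\) of radius \(\eta\) with centres in \(K\).

Since \(s\) is singular, there are \(|\beta|=k\) and a test function \(\varphi\) on \(\{|a_c\cdot x-s|<\eta\}\) such that \(|\langle\partial^\beta G_{ct},\varphi\rangle|\to\infty\) along a subsequence. Along this subsequence, \(\int_{B_l}|F_t|\to\infty\) for every \(l\). Otherwise Lemma 4(ii), applied to a further subsequence, would give a contradiction.

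Let \(\psi\ge0\) be a test function that equals 1 on the ball of radius \(2\eta\) about the origin and is supported in the ball of radius \(3\eta\). By (i),

\[
f(x)\,(F_t*\psi)(x)\ge\int_{B_l}|F_t|\qquad(x\in B_l).
\]

By (ii), \((F_t-G_{ct}-p_t)*\psi\) is uniformly bounded on these balls. Hence, far enough along the subsequence, \((G_{ct}+p_t)*\psi\) has the sign of \(f\) on their union. This function is a sum of \(N_c\) smooth ridges of order \(k\).

The union contains \(K+[-\gamma,\gamma]a_c\) for a fixed \(\gamma>0\). In the coordinates \(x=w+ya_c\), with \(w\in\Pi\), the slopes tend to zero. Stretching the \(y\)-axis by the factor \(L/\gamma\) therefore leaves them in the unit ball when \(t\) is large. ∎

**Lemma 9** *Let \(u\ne0\) be a finite sum of ridges on \(\mathbb R^d\times\mathbb R\), all of whose directions have a nonzero last component. If \(\Omega\) is open and convex and \(f(w)u\ge0\) on \(\Omega^\times\times\mathbb R\), then \(\Omega\) is flat.*

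**Proof** For each \(e\in\mathbb R^d\), such a sum is annihilated by a product of operators \(\partial_e-\gamma\partial_y\). Solving the transport equations one factor at a time gives two uniqueness statements. The sum is zero if it vanishes on \(B\times\mathbb R\) for a ball \(B\). It is also zero if all its Taylor coefficients at \(H\times\mathbb R\) vanish for a hyperplane \(H\).

Let \(H=\{r=0\}\) belong to the arrangement, and let \(r^qJ\) be the first nonzero Taylor term of \(u\). Consider a facet in \(H\) that meets \(\Omega\), with values \(f^+\) and \(f^-\) on its two sides. On the product of \(\mathbb R\) with its part in \(\Omega\), we have \(f^+J\ge0\) and \((-1)^qf^-J\ge0\). The distribution \(J\) is a sum of the same kind on \(H\times\mathbb R\), so by the first uniqueness statement it does not vanish on this product. Hence \(f^+f^-=(-1)^q\) for every such facet. ∎

The next lemma is the core of the lower bound. It says that \(N\) ridges can keep the signs of a pattern over arbitrarily long ranges of \(y\) only if \(N\) flat sets cover the domain up to a nowhere dense set.

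**Lemma 10** *Let \(\Omega\subset\mathbb R^d\) be bounded, open and convex, and let \(\nu(f,\Omega)>N\ge1\). For every \(D\) there are a compact \(K\subset\Omega^\times\) and an \(L\) such that \(f\) is not \((N,D,L)\)-representable on \(K\).*

**Proof** We use induction on \(N\), for all \(\Omega\), \(f\) and \(D\) simultaneously. Suppose the assertion fails. Let \(K_t\) be a compact exhaustion of \(\Omega^\times\), and let \(F_t\) represent \(f\) on \(K_t\) with \(L=t\). A shear of the \(y\)-coordinate makes the first slope zero and shortens the range of \(y\) by a bounded amount.

Suppose that all slopes are now zero for infinitely many \(t\), as is the case when \(N=1\). Then the functions \(F_t(\cdot,0)\) are nonzero polynomials of degree less than \(D\). A limit of normalized ones shows by Lemma 1 that \(\Omega\) is flat, a contradiction.

Otherwise, rescale \(y\) so that the largest slope has norm 1. Its norm was at most 2, so the range of \(y\) still tends to infinity. Pass to an admissible subsequence, with directions whose last components are positive. There are at least two clusters, so \(N_c<N\) for all \(c\).

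Take a ball \(B\) with closure in \(\Omega^\times\) and a number \(Y>\operatorname{diam}\Omega\). Let \(\varphi\ge0\) be a test function on \(\Omega^\times\times\mathbb R\) that is positive on \(B\times(-Y,Y)\). Normalize \(F_t\) so that \(\langle F_t,f\varphi\rangle=1\). By positivity, \(F_t\) is bounded on \(B\times(-Y,Y)\). Let \(I_c\) be the maximal interval of regular heights for \(c\) that contains the heights of this set. It also contains the heights of \(\Omega\times\{0\}\). Choose \(p_{ct}\) as in (2).

*Case 1: every \(I_c\) equals \(\mathbb R\).* The polynomials \(\sum_cp_{ct}\) are bounded, because \(F_t\) is bounded on an open set. So a subsequence of \(F_t\) converges everywhere to a sum \(u\) of ridges in the directions \(a_c\), and \(\langle u,f\varphi\rangle=1\). By Lemma 9, \(\Omega\) is flat, a contradiction.

*Case 2: some \(I_c\) has a finite endpoint.* Replacing \(y\) by \(-y\) if necessary, assume that it is an upper endpoint. For each cluster with \(s_c=\sup I_c<\infty\), the hyperplane at height \(s_c\) is the graph of an affine function \(g_c(w)\) that is positive on \(\Omega\). These functions are distinct. Hence the open convex sets

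\[
\Omega_c=\{w\in\Omega\mid g_c(w)<g_{c'}(w)\text{ for all other such }c'\}
\]

have a dense union in \(\Omega\). It follows that

\[
\sum_c\nu(f,\Omega_c)\ge\nu(f,\Omega)>N\ge\sum_cN_c ,
\]

so \(\nu(f,\Omega_c)>N_c\) for some \(c\). By induction, \(f\) is not \((N_c,k,L)\)-representable on some compact \(K\subset\Omega_c^\times\), for some \(L\).

Lift \(K\) to the graph of \(g_c\). The height \(s_c\) is singular for \(c\). For every \(c'\ne c\), the heights of the lifted set lie in \(I_{c'}\). Lemma 8 therefore applies with \(p_t=\sum_{c'\ne c}p_{c't}\), and contradicts the choice of \(K\). ∎

### 3.4 No small 2-LP for arbitrary precision

Put

\[
M=\binom{n-3}{\mu}=\min_{\mu-2\le j\le\mu}\binom{m-2}{j},\qquad \kappa=\kappa(m)\le\frac{n^2}2 .
\]

Suppose that ABSSORT can be solved with arbitrary precision using \(N<M/n^2\) units. Then \(2N\kappa<M\). Take \(\delta=1/t\), form the functions in (1), and pass to an admissible subsequence \(F_t\).

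We use the arrangement of the hyperplanes \(z_j=0\), \(z_j=z_l\) and \(a_c\cdot z=0\). Finitely many further hyperplanes through the origin may be added to it. Let \(B_\rho\) be the open ball of radius \(\rho\) about the origin. On every compact subset of \(B_1^\times\), condition (1) holds for large \(t\).

**Lemma 11** *For each \(0<\rho\le1\) there is a test function \(\varphi_\rho\ge0\) on \(B_\rho^\times\) such that \(T_t=\langle F_t,E_\mu\varphi_\rho\rangle>0\) for large \(t\), and the sequence \(F_t/T_t\) has the following properties.*

*(i) All heights \(0<|s|\le\rho/2\) are regular for all clusters.*

*(ii) Let \(I_c=(s_c^-,0)\cup(0,s_c^+)\) be the maximal set of this form that consists of regular heights for \(c\). There are polynomials \(p_{ct}\) of degree less than \(k\), with \(\sum_cp_{ct}\) bounded, such that \(G_{ct}/T_t-p_{ct}\) is bounded on \(\{a_c\cdot z\in I_c\}\).*

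**Proof** Consider the two traces of \(E_\mu\) on \(a_c^\perp\), taken with \(\zeta=\pm a_c\), and the arrangement induced there by the other hyperplanes. By Lemma 3, both traces have \(\nu\ge M/\kappa>N\) on \(a_c^\perp\cap B_{\rho/4}\). Lemma 10 gives compact subsets \(K_c^\pm\) of this ball, missing the other hyperplanes, on which the traces are not \((N,k,L)\)-representable for some \(L\).

Choose \(\eta>0\) so small that two conditions hold.

- For \(|s|\le\eta\), the sets \(K_c^\pm+sa_c\) miss all hyperplanes other than \(a_c^\perp\), and on them \(\eta<|a_{c'}\cdot z|<\rho/2\) for all \(c'\ne c\).
- Each cell contains a closed ball in \(B_{\rho/2}\) on which \(|a_c\cdot z|>\eta\) for all \(c\).

Let \(\varphi_\rho\) be positive on these balls, and positive somewhere on each hyperplane \(a_c\cdot z=s\) with \(\eta\le|s|\le\rho/2\). This is possible by compactness, since each of these hyperplanes meets \(B_\rho^\times\). By (1), \(T_t>0\) for large \(t\), and \(F_t/T_t\) is bounded on \(\{\varphi_\rho>0\}\). So the heights \(\eta\le|s|\le\rho/2\) are regular.

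Take the maximal regular intervals in \((0,\infty)\) and \((-\infty,0)\) that contain these heights, and choose polynomials \(p_{ct}^+\) and \(p_{ct}^-\) for them as in (2). The ball chosen in a cell shows that \(\sum_cp_{ct}^\pm\) is bounded, where the signs are those of \(a_c\cdot z\) on that cell. Comparing two cells adjacent across \(a_c^\perp\) shows that \(p_{ct}^+-p_{ct}^-\) is bounded. Hence \(p_{ct}=p_{ct}^+\) serves on both intervals, and \(\sum_cp_{ct}\) is bounded.

If a height \(0<|s|<\eta\) were singular for \(c\), Lemma 8 would apply to \(K_c^\pm+sa_c\), with the sign of \(s\). This would contradict the choice of \(K_c^\pm\). So (i) holds, and the two intervals are those in (ii). ∎

We now locate the polyhedron announced in the introduction. Fix \(0<\rho\le1\) so small that every orthant that meets a half-space \(\pm a_c\cdot z>0\) contains a point of \(B_1\) with \(\pm a_c\cdot z>\rho\). By Lemma 11, a subsequence of \(F_t/T_t\) converges on \(B_{\rho/2}^\times\) to some \(u\in\mathcal T_m\) with \(E_\mu u\ge0\). By Lemma 7, \(u=0\) on \(B_{\rho'}^\times\) for some \(0<\rho'<\rho/2\), after enlarging the arrangement if necessary.

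Apply Lemma 11 to this subsequence with \(\rho'\) in place of \(\rho\), and call the new normalizing factors \(T'_t\). From now on, \(s_c^\pm\) refers to \(F_t/T'_t\). We have

\[
T'_t/T_t\to\langle u,E_\mu\varphi_{\rho'}\rangle=0,\qquad\text{so}\qquad\langle F_t/T'_t,E_\mu\varphi_\rho\rangle\to\infty .
\]

If all \(|s_c^\pm|\) were at least \(\rho\), Lemma 11(ii) would make \(F_t/T'_t\) bounded on a neighbourhood of the support of \(\varphi_\rho\). Therefore

\[
|s_c^\pm|<\rho\quad\text{for some cluster and some sign.} \tag{5}
\]

The open polyhedron

\[
P=\{z\mid s_c^-<a_c\cdot z<s_c^+\text{ for all }c\}
\]

contains the origin. For each finite \(s_c^\pm\), let

\[
\Omega_c^\pm=\{z\in B_1\mid a_c\cdot z=s_c^\pm,\ \ s_{c'}^-<a_{c'}\cdot z<s_{c'}^+\text{ for }c'\ne c\}.
\]

The height \(s_c^\pm\) is singular for \(c\). By Lemma 11(ii), Lemma 8 applies to every compact subset of \((\Omega_c^\pm)^\times\). Lemma 10 then gives

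\[
\nu(E_\mu,\Omega_c^\pm)\le N_c .
\]

The hyperplane of \(\Omega_c^\pm\) misses the origin, so the cone over a flat subset of \(\Omega_c^\pm\) is a flat subset of \(\mathbb R^m\). By Lemma 2, the sets \(\Omega_c^\pm\) together meet at most \(2N\kappa<M\) orthants of level \(\mu\).

On the other hand, take the cluster and the sign in (5), and consider an orthant that meets the corresponding half-space \(\pm a_c\cdot z>0\). By the choice of \(\rho\), it contains a nonempty open subset of \(B_1\setminus\overline P\). The segment from the origin to a generic point of that subset leaves \(P\) through one of the sets \(\Omega_{c'}^\pm\). An orthant meets the half-space as soon as it has a suitable sign in one fixed coordinate where \(a_c\) is nonzero. So the number of orthants of level \(\mu\) that are met is at least

\[
\min\left\{\binom{m-1}{\mu-1},\binom{m-1}{\mu}\right\}\ge\binom{m-2}{\mu-1}\ge M .
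\]

This contradiction establishes our main theorem.

**Theorem 3** *Let \(n\ge11\). If ABSSORT can be solved with arbitrary precision by 2-LPs with \(N\) hidden units and locally integrable response functions, then*

\[
N\ge\frac1{n^2}\binom{n-3}{\lfloor n/2\rfloor}=\Omega\!\left(\frac{2^n}{n^{5/2}}\right).
\]

*The weights and response functions may depend on the unit and on \(\delta\). Together with Theorem 1, this shows that the minimal \(N\) satisfies \(\log_2N=n+O(\log n)\).*

### 3.5 No 2-LP of fixed size with arctangent or ReLU units

Let \(\sigma\) be a fixed locally integrable function whose derivative is *piecewise rational*. By this we mean that, after finitely many points are removed, \(\sigma\) is smooth on each remaining interval and its derivative is a rational function there. Examples are \(\theta\), the ReLU \(\max(0,y)\), \(\arctan y\) and \(y/(1+|y|)\).

Suppose that \(N\) units with response function \(\sigma\) solve ABSSORT with arbitrary precision, where \(N\) is now arbitrary. Form \(F_t\) as in Section 3.4. As a function of its height, the derivative of each unit has a bounded number of breakpoints and complex poles. Pass to a subsequence along which they all converge, possibly to infinity. Let \(X\) be the finite set of their real limits.

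Let \(I\) be a component of \(\mathbb R\setminus X\). On compact subsets of \(\{a_c\cdot z\in I\}\), and for large \(t\), each derivative of order \(k\) of \(G_{ct}\) has the form \(P_t/R_t\). Here \(P_t\) is a polynomial of bounded degree, and \(R_t\) is a product of boundedly many factors \((a_{ht}\cdot z-\xi_t)/(1+|\xi_t|)\), where the \(\xi_t\) are poles. On these compact sets \(|R_t|\) is bounded above and away from zero.

Hence, under any normalization, boundedness of \(P_t/R_t\) on one ball in this slab bounds the coefficients of \(P_t\), and so gives boundedness on the whole slab. Thus either all heights in \(I\) are regular for \(c\), or none is. The same holds for every further subsequence.

Choose \(0<\rho\le1\) with \(X\cap(-\rho,\rho)\subseteq\{0\}\). In the proof of Lemma 11, the bound on \(N\) and the sets \(K_c^\pm\) served only to exclude singular heights \(0<|s|<\eta\). These are now excluded automatically. So Lemma 11 holds for every radius up to \(\rho\), and it always gives \(|s_c^\pm|\ge\rho\). But the derivation of (5) used only Lemmas 7 and 11. This contradiction gives our last theorem.

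**Theorem 4** *Let \(n\ge11\), and let \(\sigma\) be locally integrable with a piecewise rational derivative. There is no \(N\) such that 2-LPs with \(N\) hidden units and response function \(\sigma\) solve ABSSORT with arbitrary precision.*

## 4 Concluding Remarks

We asked whether a better response function can replace the third layer of a perceptron that sorts. For locally integrable response functions and \(n\ge11\), it cannot do so exactly. It can do so with arbitrary precision, but the best possible hidden layer then has \(2^{n+O(\log n)}\) units, against \(O(n^2)\) units with three layers. The problem RELSORT of [17], which asks for the cyclic successor of each number, has a 2-LP with \(\binom n2\) hidden units. So the way in which the sorted order is encoded makes an exponential difference.

The output used in our proofs is the conjunction of the statements "\(x_n\) has rank at least \(n-\mu\)" and "\(x_n\) has rank at most \(n-\mu\)". Each is computed by a hard-limiting 2-LP with \(n-1\) hidden units. Theorem 3 therefore gives an analogue, for one hidden layer, of the And/Or theorem of Minsky & Papert [12]: representing the intersection of two decision regions of linear size with arbitrary precision can require exponentially many units.

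The proofs of Theorems 2 and 3 allow ridges of any fixed order. They thus also apply to gated units \(p(x)\sigma(a\cdot x+b)\), provided that the degrees of the polynomials \(p\) are bounded independently of \(\delta\).

Theorem 3 is equivalent to the existence of a \(\delta(n)>0\) at which the lower bound already holds. Our proof uses compactness and gives no value for \(\delta(n)\). It also requires correctness on all separated inputs, and we leave open whether the same bound holds when errors are allowed on arbitrary sets of vanishing measure. We have not optimized the polynomial factors or the condition \(n\ge11\).
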